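\documentclass[11pt,runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\uq}{\underline q}
\newcommand{\Mlot}{M_{\mathrm{lot}}}
\newcommand{\Mtick}{M_{\mathrm{tick}}}
\newcommand{\Hb}{H_{\mathrm{buy}}}
\newcommand{\Hs}{H_{\mathrm{sell}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Ticks or Lots: Uniform-Price Mechanisms for Automated Market Makers
When Users Can Split Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Ticks or Lots}
\institute{}
\maketitle

\begin{abstract}
On a blockchain, one trader can submit many orders. We ask what this costs a
batch auction that clears buyers, sellers, and an automated market maker (AMM)
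at a single price.

We use Peng's model. Each user has a private unit value and a private quantity
in $[\uq,\bar q]$, and the benchmark $V^\ast$ is the largest feasible volume.
For every realization of its randomness, a mechanism must be feasible,
individually rational, and weak quantity incentive compatible. With one order
per user, Chen and Peng lose only $O(\sqrt{\bar qV^\ast}+\bar q)$ volume,
whatever the ratio $\gamma=\bar q/\uq$. We add one requirement, again for every
realization: no user gains by dividing her true quantity among several orders
on her own side, with arbitrary limit prices.

If there is no minimum order size, then no such mechanism guarantees any
positive fraction of $V^\ast$, however large the market is compared with each
user. Either a minimum size (a \emph{lot}) or a finite price grid
(\emph{ticks}) restores asymptotically optimal volume. With a lot, we lose
\[
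  \widetilde O\bigl(\sqrt{\gamma\bar qV^\ast}\bigr)
\]
in expectation. This is optimal up to a logarithmic factor when $\gamma$ lies
between a constant multiple of $\log(V^\ast/\bar q)$ and $V^\ast/\bar q$. With
$T$ ticks and no lot, we approach the best volume at a tick price once that
volume is large compared with $(\log^\ast T)^3\bar q$. For grids near the
pool's price, volume $\Omega(\log^\ast T)\bar q$ is necessary. The impossibility
results assume that sellers pay a penalty for selling more than they own.
\end{abstract}

\section{Introduction}

A batch auction collects orders for a short period and executes them together
at one price~\cite{budish}. The format suits decentralized exchanges, because
the position of an order within the batch no longer determines its price. An
automated market maker (AMM) can take part by absorbing the difference between
purchases and sales, provided that its reserve product does not
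fall~\cite{canidio,ramseyer}.

Peng~\cite{peng} posed the resulting design problem for users with private
values and private quantities, with executed volume as the objective. Let
$\gamma=\bar q/\uq$ be the ratio of the largest to the smallest allowed
quantity. Peng showed that full incentive compatibility limits volume to an
$O(1/\gamma)$ fraction of the optimum $V^\ast$, because sellers may overstate
their supply. A relaxation that tolerates overstatement, weak quantity incentive
compatibility (WQIC), permits $\Omega(1/(1+\log\gamma)^2)V^\ast-O(\bar q)$.
Chen and Peng~\cite{chenpeng} then removed the dependence on $\gamma$ and proved
that the optimal loss under WQIC is $\Theta(\sqrt{\bar qV^\ast})$ in large
markets.

Both papers assume one order per user, which a permissionless exchange cannot
enforce. The assumption is central to the standard way of finding a truthful
price, in which a marginal order sets the price and does not
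trade~\cite{mcafee,sbba}. A seller can divide her supply, set the price with one
part, and sell the other part at that price. She needs no extra inventory, and
each of her orders looks like the truthful order of a smaller user.

One might expect this problem to fade when each user holds a tiny share of the
market. We show that it does not. Whether a large market can be cleared well
depends on two rules that look like implementation details: the minimum order
size, or \emph{lot}, and the grid of permitted prices, or \emph{ticks}.

\paragraph{Contributions.}
Call a uniform-price mechanism \emph{admissible} if every realization of it is
feasible, individually rational (IR), WQIC, and \emph{split-proof}. The last
condition says that a user cannot gain from any list of orders on her own side
whose sizes sum to at most her true quantity. Our impossibility results assume
an over-supply penalty factor $\lambda>1$ and hold for all pool reserves. Our
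mechanisms work for every $\lambda\ge1$.

First, we prove that with no lot and unrestricted prices, no admissible
mechanism guarantees $cV^\ast-C\bar q$ for any constants $c>0$ and $C$. For
finite $\gamma$ and fixed $C$, the factor $c$ must be $O(1/\log\log\gamma)$.
Thus the guarantee of~\cite{chenpeng} cannot survive order splitting.

Second, we give an admissible mechanism for markets with a lot. It allows all
real prices and has expected loss
\[
 O\Bigl(\sqrt{\gamma\bar qV^\ast\log(2+V^\ast/(\gamma\bar q))}\Bigr).
\]
A lower bound matches this up to a logarithmic factor when
$C\log(V^\ast/\bar q)\le\gamma\le V^\ast/\bar q$. For each fixed
$c\in(1/2,1)$, the best additive term in a guarantee $cV^\ast-a\bar q$ is
$a=\Theta(\gamma)$ as $\gamma\to\infty$.

Third, we give an admissible mechanism for markets with $T$ ticks and
arbitrarily small orders. Against the best volume $V^\ast_\cT$ at a tick price,
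its expected loss is
\[
 O\Bigl(\sqrt{\bar qV^\ast_\cT\,\bigl((\log^\ast T)^3+\log(2+V^\ast_\cT/\bar q)\bigr)}\Bigr).
\]
Here $\log^\ast T$ is the number of times the binary logarithm must be applied
to $T$ to reach a value of at most one. It equals five for $T=2^{256}$.

Finally, we show that an iterated logarithm is unavoidable. With no lot and $T$
ticks near the pool's price, every fixed factor $c>1/2$ requires an additive
term $\Omega(\log^\ast T)\bar q$.

\section{Related Work}

The model, the volume benchmark, and WQIC are due to Peng~\cite{peng}. The
closest mechanism to ours is that of Chen and Peng~\cite{chenpeng}. It executes
a proposed trade only after certifying the price without the orders of the two
parties, building on consensus estimates~\cite{goldberg} and
cross-checking~\cite{ha}. We adopt this trade-by-trade certification. A user
with several orders remains in the book after one of them is removed, so we need
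different tests and different price rules.

Strategies with several orders are standard in work on extractable value. Chan,
Wu, and Shi~\cite{chan} obtain incentive compatibility under fair sequencing.
Li, Shi, and Zhang~\cite{trilemma} show that a deterministic mechanism cannot
combine incentive compatibility, uniform pricing, and weak local efficiency.
Their theorem concerns an exact efficiency condition and gives no bound on the
fraction of volume attainable in a large market. Otter~\cite{otter} and the
mechanism of Zhang et al.~\cite{clinching} resist false identities by using
compensating payments and clinching prices, respectively. Our cap on a user's
total quantity parallels the aggregate budget condition in~\cite{clinching}.
These papers also allow orders on the opposite side, which our mechanisms do not
address.

In double auctions, trade reduction~\cite{mcafee,sbba} and random
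halving~\cite{muda} are asymptotically efficient when identities are fixed.
Yokoo, Sakurai, and Matsubara~\cite{yokoo} observed that trade reduction is
vulnerable to false names. Their remedy uses a threshold price that the
auctioneer chooses in advance.

Several of our tools come from differential privacy. We use the exponential
mechanism~\cite{mcsherry} and a test of the distance to
instability~\cite{dworklei}. Our tick rule adapts the TreeLog recursion of Kaplan
et al.~\cite{kaplan}, see also~\cite{cohen}, to obtain an answer that is constant
on a whole neighborhood of the input. Iterated-logarithm lower bounds for
private thresholds are due to Bun et al.~\cite{bun} and Alon et al.~\cite{alon},
and we follow the latter in using Ramsey's theorem. Our mechanisms are not
assumed to be private, so the restrictions to which we apply that theorem must
be derived from incentives. Diana et al.~\cite{diana} use privacy to build call
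auctions that are approximately truthful.

\section{The model}

Users trade a divisible asset $X$ for a numeraire $Y$. The pool has reserves
$x_0,y_0>0$ and spot price $\rho=y_0/x_0$. If it buys a net amount $h$ at price
$p\ge0$, its reserves must stay non-negative and satisfy
$(x_0+h)(y_0-ph)\ge x_0y_0$. Equivalently, $-\Hs(p)\le h\le\Hb(p)$, where
\[
 \Hb(p)=(y_0/p-x_0)_+,\qquad \Hs(p)=(x_0-y_0/p)_+,
\]
with $\Hb(0)=\infty$ and $\Hs(0)=0$. The function $\Hb$ is nonincreasing and
$\Hs$ is nondecreasing.

\paragraph{Users.}
A user is a buyer or a seller. She has a private value or cost $v\ge0$ and a
private positive quantity $q\in[\uq,\bar q]$. We allow $\uq=0$, in which case
$\gamma=\infty$ and we say that there is no lot. Trading $z$ units at price $\pi$
gives utility
\[
 v\min\{z,q\}-\pi z\quad\text{(buyer)},\qquad
 (\pi-v)z-(\lambda-1)v(z-q)_+\quad\text{(seller)},
\]
where $\lambda\ge1$ is a public over-supply penalty factor.

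An \emph{order} $o$ has an identifier, a side, a limit $v_o\ge0$, and a positive
size $q_o\in[\uq,\bar q]$. It \emph{accepts} a price $p$ if $p\le v_o$ for a
buy order, or $p\ge v_o$ for a sell order. It accepts \emph{strictly} if also
$p\ne v_o$. A \emph{book} is a finite set of orders with distinct identifiers in
$\mathbb N$. Let $D(p)$ and $S(p)$ be the total sizes of the buy and sell orders
that accept $p$.

\paragraph{Deterministic mechanisms and feasibility.}
A mechanism maps each book to a price $\pi\ge0$ and fills $z_o\in[0,q_o]$. Every
payment is $\pi$ times the fill. The mechanism does not see which orders have a
common owner. With total buy and sell fills $Q_B$ and $Q_S$, feasibility means
$-\Hs(\pi)\le Q_S-Q_B\le\Hb(\pi)$. IR means that a truthful order gives
non-negative utility. Any order could be truthful, so IR holds exactly when
every order with a positive fill accepts $\pi$.

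\paragraph{WQIC and order splitting.}
Fix a user with type $(v,q)$, her identifier, and the other users' orders. Let
$u(\hat v,\hat q)$ be her utility from one order with limit $\hat v$ and size
$\hat q$.

\begin{definition}[WQIC~\cite{peng}]
A mechanism is WQIC if, in every such situation,
\begin{equation}\label{eq:wqic}
 u(\hat v,\hat q)\le\max\{u(v,\hat q),0\}
 \quad\text{for all allowed }(\hat v,\hat q),
\end{equation}
and $u(v,\hat q)\le u(v,q)$ for all allowed $\hat q\le q$.
\end{definition}

\begin{definition}[Split-proofness]
A \emph{split} is a finite list of orders on the user's side, with arbitrary
limits and identifiers unused by others, whose sizes sum to at most $q$. Her
utility from it is evaluated at the sum of its fills. A mechanism is split-proof
if no split ever gives more than $u(v,q)$.
\end{definition}

Like WQIC, this definition does not forbid profitable overstatement of quantity.
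Forbidding it would already force the ratio $O(1/\gamma)$~\cite{peng}.

\paragraph{Randomized mechanisms and ex-post properties.}
A randomized mechanism draws a seed independently of the book and runs a
deterministic mechanism, with outcomes measurable in the seed. It is
\emph{admissible} if it is feasible, IR, WQIC, and split-proof for every seed.
In particular, a user who learns the seed before submitting still cannot gain by
splitting.

\paragraph{Benchmark.}
The volume of an outcome is $V=Q_B+Q_S$. The largest feasible IR volume at price
$p$ is
\begin{equation}\label{eq:vp}
 V(p)=\min\{D(p)+S(p),\ 2D(p)+\Hb(p),\ 2S(p)+\Hs(p)\}.
\end{equation}
It is attained by matching users first and sending the excess to the pool, up to
its capacity. Put $V^\ast=\sup_pV(p)$. For a set $\cT$ of $T\ge2$ ticks, put
$V^\ast_\cT=\max_{p\in\cT}V(p)$. Values and limits remain arbitrary non-negative
reals even when there are ticks.

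A nonzero allocation with $Q_S\ge Q_B$ stays feasible and IR if the price is
lowered to the highest limit of a trading seller. The symmetric statement holds
when $Q_B\ge Q_S$. Hence a positive $V^\ast$ is attained at a submitted limit.

\section{Our mechanisms}

We describe $\Mlot$, for $\gamma<\infty$, and $\Mtick$, for a finite set $\cT$,
together. From now on we measure quantities so that $\bar q=1$, restoring
$\bar q$ in theorem statements. Both mechanisms choose a plan, set a price,
propose trades, and test each trade.

The \emph{profile} $\mu$ of a book records the total size at each side and
limit. More generally, a profile is any finitely supported non-negative function
of side and limit, and $\|\cdot\|$ is the $\ell_1$ norm. The mechanism $\Mtick$
first rounds bids down and asks up to ticks, and ignores orders that accept no
tick. All its profiles are supported on $\cT$, and the rounded profile satisfies
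$V^\ast(\mu)=V^\ast_\cT$. Set
\[
 (r,g)=(4\gamma+8,\,1)\ \text{ for }\Mlot,\qquad
 (r,g)=(8,\,(\log^\ast T)^3)\ \text{ for }\Mtick.
\]

A \emph{mode} $\theta$ consists of a \emph{leading} side, whose limits determine
the price, and a pool amount $h\in\{0,r,2r,\dots\}$. The other side
\emph{follows}. When sellers lead, define
\[
 U_\theta=\max_{p:\,\Hb(p)\ge h}\min\{S(p),D(p)+h\},\qquad F_\theta=2U_\theta-h,
\]
with an empty maximum equal to zero. When buyers lead, exchange $S$ with $D$ and
$\Hb$ with $\Hs$. The seed contains independent uniform variables
$\zeta_0,\zeta_1,\zeta_2\in[0,1)$, an independent standard Gumbel variable
$G_\theta$ for each mode, and the independent randomness of
Lemma~\ref{lem:interior} below.

\paragraph{The plan.}
If $V^\ast(\mu)=0$, the plan is $\bot$, which means no trade. Otherwise:
\begin{enumerate}
\item Round $V^\ast(\mu)$ down to a number $\hat V\in2^{\Z+\zeta_0}$. Put
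$R=\sqrt{rg\hat V}$ and $\sigma=\sqrt{r\hat V/\ln(2+\hat V/r)}$.
\item Among modes with $h\le2\hat V$, choose $\theta$ to maximize
$F_\theta+\sigma G_\theta$, breaking ties in a fixed order.
\item Round $U_\theta$ down to a number $U\in R(\Z+\zeta_1)$. The plan is
$(\hat V,\theta,U)$ if $U>R$, and $\bot$ otherwise.
\end{enumerate}
We describe and analyze the remaining steps when sellers lead. When buyers lead,
exchange the sides and reverse the order of prices.

Let $P(u)=\min\{p:S(p)\ge u\}$ and $\alpha=(U-h)_+/U$. The price attaining
$U_\theta$ is at least $P(U)$. Since $D$ and $\Hb$ are nonincreasing,
\begin{equation}\label{eq:valid}
 \alpha U\le D(\pi)\quad\text{and}\quad(1-\alpha)U\le\Hb(\pi)
 \qquad\text{for every }\pi\le P(U).
\end{equation}

\paragraph{$\Mlot$: Pricing by a shifted quantile.}
Let $k(q)=\lfloor\gamma q\rfloor\ge1$ be the number of whole lots in $q$. Define
\[
 Z=R\zeta_2+\sum_{\text{sell orders }i}\Bigl(q_i+\frac{k(q_i)^2}{\gamma}\Bigr),
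 \qquad u=U-R+(Z\bmod R),\qquad m_0=\operatorname{dist}(Z,R\Z).
\]
Sort the sell orders by limit and then by identifier. The first order at which
the cumulative size reaches $u$ sets the price $\pi=P(u)$. The sell orders
strictly before it are \emph{active}. The square in $Z$ is a correction for
splitting: dividing an order lowers $Z$, and with it the price.
Appendix~\ref{app:example} gives an example.

\paragraph{$\Mtick$: Pricing by a stable interior point.}
Let $\nu$ be a measure on a finite ordered set, with cumulative function $F$ and
mass at least $b$. Its \emph{slice} $\nu_{(a,b]}$ is the measure with cumulative
function $\min\{(F-a)_+,b-a\}$. A point is \emph{interior} to a measure if it
lies weakly between the least and greatest points of its support.

Take the slice $(U-R,U]$ of the sell orders. Let $\pi$ be the interior tick
returned by the rule of Lemma~\ref{lem:interior}, and append $\pi$ to the plan.
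Then $S(\pi)>U-R$ and $\pi\le P(U)$. Every sell order accepting $\pi$ is active.

\paragraph{Proposed trades.}
Let $S_a$ be the total size of the active sell orders, and put
$\beta=U/\max\{U,S_a\}$. In $\Mlot$ we have $S_a<u<U$, so $\beta=1$. Each active
sell order $i$ is proposed to sell
\[
 (1-\alpha)\beta q_i\ \text{ to the pool},\qquad
 \alpha\beta q_i\frac{q_j}{D(\pi)}\ \text{ to each buy order $j$ accepting }\pi.
\]
There are no trades of the second kind if $\alpha=0$.

\paragraph{Tests.}
For the fixed seed, the \emph{margin} of a profile is\footnote{The sublevel sets
of the margin, as a function of the seed, are projections of Borel sets. It is
therefore measurable for the completed seed distribution. We make no claim about
the time needed to compute it.}
\[
 m(\mu)=\inf\{\|\mu'-\mu\|:\ \mu'\text{ and }\mu\text{ have different plans}\}.
\]
For a proposed trade $e$, let $q_e\le2$ be the total size of its one or two
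orders, let $\mu_{-e}$ be the profile without them, and let $i$ be its leading
order. The trade is executed exactly when
\begin{align}
 m(\mu_{-e})+q_e&>4 &&\text{in }\Mtick,\label{eq:ticktest}\\
 \min\{m(\mu_{-e}),m_0\}+q_e+4k(q_i)&>4\gamma+4&&\text{in }\Mlot.\label{eq:lottest}
\end{align}
An order's fill is the sum of its executed trades.

\section{Analysis}

We check feasibility first. We then state the incentive and volume guarantees
and explain their proofs, which are given in the appendix.

\begin{theorem}[Feasibility and ex-post IR]\label{thm:feasible}
For every seed, $\Mlot$ and $\Mtick$ are uniform-price, feasible, and IR.
\end{theorem}

\begin{proof}
All trades use the price $\pi$, and only orders that accept it take part. A sell
order is proposed $\beta q_i\le q_i$ in total. Since $\beta S_a\le U$,
inequality~\eqref{eq:valid} shows that buy order $j$ is proposed at most
$\alpha Uq_j/D(\pi)\le q_j$, and the pool at most $(1-\alpha)U\le\Hb(\pi)$.
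Discarding trades preserves these bounds.\hfill\qed
\end{proof}

\begin{theorem}[Ex-post WQIC and split-proofness]\label{thm:incentives}
For every $\lambda\ge1$ and every seed, $\Mlot$ and $\Mtick$ are WQIC and
split-proof. Hence both are admissible.
\end{theorem}

A passed test shows that the plan would be the same if the user merged her
orders. Her other orders can raise the margin by at most their total size, and
merging adds at least that amount to $q_e$. The merged order therefore passes
every test that one of its parts passes. This settles $\Mtick$, whose price is
part of the plan. In $\Mlot$, a leading user can also move the price. The square
in $Z$ makes that movement unfavorable, and the term $4k(q_i)$ prevents her from
gaining quantity in exchange. Appendix~\ref{app:incentives} has the proof.

\begin{theorem}[Volume approximation]\label{thm:volume}
For all reserves and every book, with absolute implied constants,
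\begin{align*}
 V^\ast-\E[V_{\Mlot}]&=O\Bigl(\sqrt{\gamma\bar qV^\ast\log(2+V^\ast/(\gamma\bar q))}\Bigr),\\
 V^\ast_\cT-\E[V_{\Mtick}]&=O\Bigl(\sqrt{\bar qV^\ast_\cT\,
 \bigl((\log^\ast T)^3+\log(2+V^\ast_\cT/\bar q)\bigr)}\Bigr).
\end{align*}
The first bound requires $\uq>0$. The second holds for every $\uq\ge0$.
\end{theorem}

All tests pass when the margin is at least $r$ and, in $\Mlot$, also $m_0\ge r$.
Random rounding makes this likely. The difficult step is to choose a tick that
survives every small change to the book at once, when the relevant orders may be
spread thinly over an enormous grid. The next lemma does this.

\begin{lemma}[Stable interior point]\label{lem:interior}
For $T\ge2$ and $R>0$ there is a random rule $\psi$, defined on measures of mass
$R$ on $T$ ordered points, that always returns an interior point. For every such
measure $\nu$ and every $s>0$, the probability that $\psi(\nu')\ne\psi(\nu)$ for
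some $\nu'$ of mass $R$ with $\|\nu'-\nu\|\le s$ is $O(s(\log^\ast T)^3/R)$.
\end{lemma}

The lemma and Theorem~\ref{thm:volume} are proved in Appendix~\ref{app:volume}.

\section{Why Ticks or Lots Are Needed}

Both guarantees become empty as $\gamma$ and $T$ grow. We now show that this is
true of every admissible mechanism. Fix arbitrary reserves and let
\[
 \cI=\bigl[\rho,\ \rho(1+\min\{1,\bar q/x_0\})\bigr].
\]
At prices in this interval the pool can trade at most $\bar q$.

\begin{theorem}[Volume upper bound]\label{thm:scales}
For every integer $K\ge2$ and every $\varepsilon>0$ there is a constant $C$ with
the following property. Let $\lambda>1$, let $n\ge C$ be an integer, and let
$\cT\subset\cI$ contain $T$ prices. Suppose that
\[
 \min\{\gamma,\log^\ast T\}\ge Cn^{2^{K-1}-1}.
\]
Then every admissible mechanism has a book, with limits in $\cT$, on which
\[
 V^\ast_\cT\ge n\bar q\qquad\text{and}\qquad
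 \E[V]\le(1/K+\varepsilon)V^\ast_\cT.
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\lambda>1$, and consider admissible mechanisms.
\begin{enumerate}
\item If $\uq=0$, no guarantee $\E[V]\ge cV^\ast-a\bar q$ holds on all books for
constants $c>0$ and $a$. For fixed $a$ and $\gamma\to\infty$, such a guarantee
requires $c=O(1/\log\log\gamma)$.
\item Fix $c\in(1/2,1)$. As $\gamma\to\infty$, the best achievable $a$ in this
guarantee is $\Theta(\gamma)$.
\item Fix $c\in(1/2,1)$, and let $\uq=0$ and $\cT\subset\cI$. As $T\to\infty$,
the best achievable $a$ in $\E[V]\ge cV^\ast_\cT-a\bar q$ lies between
$\Omega(\log^\ast T)$ and $O((\log^\ast T)^3)$.
\end{enumerate}
\end{corollary}

The proof starts from a property of books in which small orders trade. A large
order might share an owner with one of them. We deduce that a typical large
order has a threshold, computed without its limit, that lies between its limit
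and the clearing price. Apply this to the two orders on either side of the
price. Each must locate the gap between them without seeing its own end of that
gap, and the two answers must come in the right order. Ramsey's theorem gives
limits for which this almost never happens. The mechanism must therefore give up
either the small orders or the price at which the large orders trade. With $K$
scales of order size, it keeps about one scale in $K$.

In markets much larger than $\gamma\bar q$, the same obstruction determines the
rate of loss.

\begin{theorem}[Loss with a lot]\label{thm:rate}
There are absolute constants $c,C>0$ with the following property. Let
$\lambda>1$, let $N$ be an integer, and put $L=\log_2(2N/\gamma)$. If
$N\ge\gamma\ge CL$, then every admissible mechanism has a book on which
\[
 2N\bar q\le V^\ast\le4N\bar q\qquad\text{and}\qquad
 V^\ast-\E[V]\ge c\,\bar q\sqrt{\gamma N/L}.
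\]
\end{theorem}

On books of this size, the loss of $\Mlot$ is therefore optimal to within a
factor $O(L)$. Both theorems use only splits into two orders, and both allow the
mechanism to treat identifiers asymmetrically. Appendix~\ref{app:lower} contains
the proofs.

\section{Conclusion}

With one order per user, ex-post WQIC is compatible with nearly optimal volume
in every large market. With order splitting and a positive over-supply penalty,
market size alone guarantees no positive fraction of the optimum. A lot restores
nearly optimal volume at a market size linear in $\gamma$. A finite grid restores
it, relative to the best tick, at a market size polynomial in $\log^\ast T$. For
an exchange that wants to admit very small orders, the grid is thus the much
cheaper restriction.

Several questions remain. The correct power of $\log^\ast T$ lies between one and
three, and our two bounds for lots differ by a logarithmic factor. The
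impossibility proofs use incentives for every seed, and they use~\eqref{eq:wqic}
at overstated sizes. We do not know whether they survive the removal of either
requirement. Orders on both sides of the market, censorship by a block builder,
efficient implementation, and welfare guarantees are also left open.

\appendix

\section{A Concrete Example for $\Mlot$}\label{app:example}

Let $\gamma=2$. Ten sell orders of size $1/2$ have limits $1,2,\dots,10$. One
more seller has cost $7.5$ and quantity $1$. Suppose that $u=4.25$ when she
reports truthfully. Her order then sets the price and does not trade.

Now let her submit half of her supply with limit $0$ and half with limit $7.9$.
If $u$ stayed at $4.25$, the second half would set the price $7.9$ and the first
half would be offered a profitable sale. But the split lowers her contribution to
$Z$ from $3$ to $2$. If the plan is unchanged and $Z$ crosses no multiple of $R$,
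then $u$ falls to $3.25$ and the price to $6$, which is below her cost. If the
plan changes or $Z$ does cross a multiple of $R$, the tests reject all her
trades, as the next appendix shows.

\section{Proof of Theorem~\ref{thm:incentives}}\label{app:incentives}

Fix the seed and the other users' orders. The margin is $1$-Lipschitz. Indeed,
if two profiles have the same plan, their margins are distances to the same set.
If their plans differ, both margins are at most the distance between them. Also,
since $k(q_i)\le\gamma$, an executed trade in either mechanism satisfies
\begin{equation}\label{eq:pass}
 m(\mu_{-e})>4-q_e\ge2.
\end{equation}

We will use the following description of the price in $\Mlot$. A sell order $i$
is active exactly when $u>q_i$ and $i$ precedes the first order at which the
cumulative size of the \emph{other} sell orders reaches $u-q_i$. That order then
sets the price. It exists because the total size of all sell orders is at least
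$U>u$.

\begin{lemma}[One offer]\label{lem:offer}
Fix the side and size of an order. Either its fill is zero for every limit and
identifier, or there are $z>0$ and $\tau$ such that the following holds for every
identifier. The order trades $z$ at price $\tau$ if its limit strictly accepts
$\tau$, trades nothing if its limit rejects $\tau$, and does one of the two if
its limit is $\tau$.
\end{lemma}

\begin{proof}
Suppose that the order has an executed trade $e$ for some limit and identifier.
For every limit, the full profile is within distance $2$ of $\mu_{-e}$.
By~\eqref{eq:pass}, the plan is therefore independent of the order's limit and
identifier. So are $Z$, $u$, $m_0$, and the outcome of its test with any given
counterparty.

In $\Mtick$, and for a following order in $\Mlot$, the price is now fixed, and
all accepting limits give the same proposed trades. For a leading order in
$\Mlot$, the description above gives a fixed price-setting order. The order is
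active exactly when it precedes that order, and its proposed trades are then
always the same.\hfill\qed
\end{proof}

\begin{lemma}[Merging]\label{lem:merge}
Suppose that a split of total size at most $q$ has total fill $z'>0$ at price
$\pi'$, and let $o$ be one of its orders with positive fill. Replace the split by
a single order $i$ of size $q$, with the limit and identifier of $o$. Then $i$
has fill at least $z'$, at a price at least as favorable to its side as $\pi'$.
\end{lemma}

\begin{proof}
Primes refer to the book with the split. Let $e'$ be an executed trade of $o$,
and let $q_j$ be the size of its counterparty, or zero for the pool. Then
\[
 \|\mu-\mu'_{-e'}\|\le(q-q_o)+q+q_j\le4-q_{e'}.
\]
Also $\|\mu'-\mu'_{-e'}\|\le2$. By~\eqref{eq:pass}, the two books have the same
plan.

\emph{Case 1: the mechanism is $\Mtick$, or the user's side follows.}
The price, the eligible counterparties, and (in $\Mlot$) the number $m_0$ are the
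same in both books. Consider any order $o'$ of the split and any counterparty.
Replacing $o'$ by $i$ in their test changes the tested profile by at most
$q-q_{o'}$ and raises $q_e$ by exactly $q-q_{o'}$. Thus $i$ passes whenever $o'$
does.

Let $w\le q$ be the user's total accepting size, and let $S_0$ or $D_0$ be that
of the other users on her side. Her total proposed trade with any given
counterparty is a fixed multiple of $w/\max\{U,S_0+w\}$ if she leads, and of
$w/(D_0+w)$ if she follows. Both are nondecreasing in $w$. Hence $i$ trades at
least as much as the split with every counterparty.

In the remaining cases the mechanism is $\Mlot$ and the user's side leads. Put
$d=k(q)-k(q_o)$. The values of $k$ on the other orders of the split are positive
and sum to at most $d$. The test~\eqref{eq:lottest} for $e'$ gives
\begin{equation}\label{eq:cell}
 m_0'>4(\gamma-k(q_o))+2\ge4d+2.
\end{equation}

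\emph{Case 2: $d=0$.}
The split consists of $o$ alone, and $Z-Z'=q-q_o\le1$. By~\eqref{eq:cell}, no
multiple of $R$ lies between $Z'$ and $Z$. Hence $u-q=u'-q_o$, so $i$ is active
and the price is unchanged. In each test the minimum falls by at most $q-q_o$,
while $q_e$ rises by that amount. Every executed trade therefore remains executed
and weakly grows.

\emph{Case 3: $d\ge1$.}
Here
\begin{align*}
 Z-Z'&\ge\frac{k(q)^2-k(q_o)^2-d^2}{\gamma}=\frac{2k(q_o)d}{\gamma}
 \ge\frac{d+1}{\gamma}\ge q-q_o,\\
 Z-Z'&\le q-q_o+\frac{k(q)^2-k(q_o)^2}{\gamma}\le1+2d\le3d.
\end{align*}
By~\eqref{eq:cell}, $u-u'=Z-Z'$, and so $u-q\ge u'-q_o>0$. Merging thus raises
the cumulative target of the other orders and removes some of those orders. Both
changes move the price-setting order weakly later. Hence $i$ is active and
$\pi\ge\pi'$.

Let $e$ be any proposed trade of $i$, possibly with a counterparty different from
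that of $e'$. We have $\|\mu_{-e}-\mu'_{-e'}\|\le3\le3d$ and $|m_0-m_0'|\le3d$.
Also $q_e\ge q_{e'}-1$, and the term $4k(\cdot)$ rises by $4d$. The left side
of~\eqref{eq:lottest} therefore changes by at least $-3d-1+4d\ge0$. All trades
of $i$ are executed, so its fill is $q\ge z'$.\hfill\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:incentives}]
At a fixed reported size, Lemma~\ref{lem:offer} leaves the user a choice between
no trade and at most one offer. If the offer has positive utility, her true value
strictly accepts its price, so the truthful limit obtains it. This
proves~\eqref{eq:wqic}.

A split with non-positive utility cannot beat truthful reporting, by IR. If a
split has positive utility, Lemma~\ref{lem:merge} gives a single order of size
$q$ that trades weakly more at a weakly better price. Its fill is at most $q$, so
its utility is at least as large. By Lemma~\ref{lem:offer}, the truthful order
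obtains the same trade. This proves split-proofness, which includes the second
condition of WQIC.\hfill\qed
\end{proof}

\section{Proof of Theorem~\ref{thm:volume}}\label{app:volume}

We begin with a fact about slices. If $\nu$ and $\nu'$ have mass at least $b$,
then
\begin{equation}\label{eq:slice}
 \|\nu_{(a,b]}-\nu'_{(a,b]}\|\le2\|\nu-\nu'\|,
\end{equation}
and the factor $2$ can be dropped if their masses are equal. To see this, add
mass $t$ at one point, or move mass $t$ between two points. Either operation
shifts the cumulative function by $t$ on an interval. The change in the slice's
cumulative function has one sign, and its absolute value is unimodal and at most
$t$. The slice thus changes by at most $2t$ in norm. Measures of equal mass are
joined by moves of total mass $\|\nu-\nu'\|/2$. Any two measures are joined to
their pointwise maximum by additions of total mass $\|\nu-\nu'\|$.

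\begin{proof}[of Lemma~\ref{lem:interior}]
Define $T_L=T$ and $T_{l-1}=\lceil\log_2T_l\rceil$, where $L=O(\log^\ast T)$ is
the number of steps needed to reach $T_0=1$. Put $b=R/(7L+1)$ and $n_l=(7l+1)b$.
We construct a rule $\psi_l$ for measures of mass $n_l$ on $T_l$ points, and take
$\psi=\psi_L$. The rule $\psi_0$ returns the only point.

For $l\ge1$, place the points in order on the leftmost leaves of a complete
binary tree of depth $k=T_{l-1}$. Starting at the root $x_0$, repeatedly move to
the child of greater mass, going left on ties. This gives a path
$x_0,\dots,x_k$. Let $w_j$ be the mass of the sibling of $x_j$. Draw fresh
independent thresholds $t,t'$ uniformly from $[b,2b]$, and use the first case
that applies.
\begin{enumerate}
\item[(a)] If some $w_j\ge t$, take the first such $j$ and return the last leaf
under the left child of $x_{j-1}$.
\item[(b)] If $\nu(x_k)\ge t$, return $x_k$.
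\item[(c)] View $w$ as a measure on $\{1,\dots,k\}$; its mass exceeds $n_l-2b$.
Let $j=\psi_{l-1}(w_{(2b,\,n_l-5b]})$. Return the first leaf under $x_j$ if the
mass to the left of $x_j$ is at least $t'$, and its last leaf otherwise.
\end{enumerate}

\emph{The answer is interior.}
This is clear in (b), and in (a) both children have positive mass. In (c),
induction gives $w_1+\dots+w_j>2b$ and $w_1+\dots+w_{j-1}<n_l-5b$. Thus
$x_{j-1}$ and its heavier child $x_j$ have positive mass, and more than $2b$ lies
outside $x_j$. The rule returns an end of $x_j$ beyond which there is positive
mass.

\emph{The answer is stable.}
We may assume $s\le b/2$, since otherwise the bound is trivial. The numbers
$w_1,\dots,w_k,\nu(x_k)$ sum to $n_l$, so at most $2n_l/b$ of them are at least
$b/2$. Except with probability $O(ls/b)$, all of them are more than $s$ away from
$t$. Assume this, and let $\nu'$ have mass $n_l$ with $\|\nu'-\nu\|\le s$. The
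path of $\nu'$ follows that of $\nu$ for as long as $\nu(x_j)\ge t$ and
$w_j<t-s$. In cases (a) and (b), the two measures therefore give the same answer.

In case (c), a node with $\nu'$-mass at least $t$ has $\nu$-mass at least $t-s$,
so it is one of $x_0,\dots,x_{k-1}$. Hence $\nu'$ is also in case (c). Let $J<k$
be the last index with $\nu(x_J)\ge t$. The two paths agree through $x_J$. Since
$\nu(x_J)<2t\le4b$, both measures have more than $n_l-5b$ of their mass outside
$x_J$. Map each leaf to the first $j\le J$ for which it is not under $x_j$, or to
$J+1$ if there is no such $j$. The two recursive inputs are the slices
$(2b,n_l-5b]$ of the images of $\nu$ and $\nu'$ under this common map, and are
supported on $\{1,\dots,J\}$. The images have equal mass and distance at most
$s$. The recursive inputs are therefore also within distance $s$.

If $\psi_{l-1}$ is constant within distance $s$ of its input, both measures
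select the same node $x_j$. They select the same end of it unless $t'$ is within
$s$ of the $\nu$-mass to its left, which has probability at most $2s/b$. None of
the excluded events depends on $\nu'$. Summing over levels bounds their
probability by $O(L^2s/b)=O(L^3s/R)$.\hfill\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:volume}]
Write $V^\ast$ for $V^\ast(\mu)$ and put $\ell=\ln(2+V^\ast/r)$. It suffices to
bound the loss by $O(\sqrt{rV^\ast(\ell+g)})$. This is trivial if $V^\ast\le4r$,
so assume otherwise. Note that $\hat V\le V^\ast<2\hat V$.

\emph{Quality of the mode.}
Take an optimal allocation, say with $Q_S\ge Q_B$, and round $Q_S-Q_B$ down to a
multiple $h$ of $r$. The corresponding mode is available and has
$U_\theta\ge Q_B+h$. Hence $\max_\theta F_\theta\ge V^\ast-r$. Every mode has
$F_\theta\le2U_\theta\le2V^\ast$, because the leading side can feasibly trade
$U_\theta$.

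Condition on $\hat V$ and put $w_\theta=\exp(F_\theta/\sigma)$. For $t\ge0$, the
probability that $\theta$ wins by more than $t$ is given by the usual formula for
Gumbel variables:
\begin{equation}\label{eq:gumbel}
 \frac{w_\theta}{w_\theta+e^{t/\sigma}\sum_{\theta'\ne\theta}w_{\theta'}}
 \ \ge\ e^{-t/\sigma}\frac{w_\theta}{\sum_{\theta'}w_{\theta'}}.
\end{equation}
At $t=0$ this shows that the chosen mode has probability proportional to
$w_\theta$. Its expected score is thus $\sigma\ln\sum_\theta w_\theta$ minus
$\sigma$ times its entropy. There are $O(V^\ast/r)$ available modes, so
$\E[F_\theta\mid\hat V]\ge V^\ast-r-O(\sigma\ell)$.

\emph{Stability.}
By~\eqref{eq:vp}, $V^\ast$ is $2$-Lipschitz in the profile. Each $U_\theta$ is
$1$-Lipschitz and each $F_\theta$ is $2$-Lipschitz. Consider all profiles within
distance $r$ of $\mu$, and expose the seed one step at a time.
\begin{itemize}
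\item They share $\hat V$ unless a point of $2^{\Z+\zeta_0}$ is within $2r$ of
$V^\ast$. This has probability $O(r/V^\ast)$.
\item They then share $\theta$ unless it wins by at most $4r$.
By~\eqref{eq:gumbel}, this has probability at most $4r/\sigma$.
\item They then share $U$, except with probability at most $2r/R$.
\item In $\Mtick$ they then share the price, except with probability $O(rg/R)$,
by~\eqref{eq:slice} and Lemma~\ref{lem:interior}. In $\Mlot$ the actual book has
$m_0\ge r$, except with probability at most $2r/R$.
\end{itemize}
The total failure probability is $O(\sqrt{r(\ell+g)/V^\ast})$.

\emph{Volume.}
Suppose that there is no failure and the plan is not $\bot$. Then
$m(\mu_{-e})\ge r-2$ for every proposed trade, so all tests pass. The leading
side trades $\min\{S_a,U\}\ge U-R-1$, and the other side trades $\alpha$ times as
much. Since $(1+\alpha)U\ge2U-h$ and $U>U_\theta-R$, we get
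\[
 V\ge F_\theta-4R-2.
\]
This also holds when the plan is $\bot$, since then $U_\theta\le2R$. Taking
expectations,
\[
 V^\ast-\E[V]\le r+O(\E[\sigma]\ell)+4\E[R]+2+2V^\ast\Pr[\text{failure}]
 =O\bigl(\sqrt{rV^\ast(\ell+g)}\bigr),
\]
as required.\hfill\qed
\end{proof}

\section{Upper Bounds under Order Splitting}\label{app:lower}

Throughout, $\lambda>1$, $\bar q=1$, and the mechanism is admissible. We prove
two consequences of its incentives and one combinatorial lemma, and then
construct the hard books.

\subsection{Thresholds}

Fix a seed, a book with limits in $\cI\subseteq[\rho,2\rho]$, and an order $o$ in
it. Let the limit of $o$ vary over all $v\ge0$, and let $z(v)$ and $\pi(v)$ be
the resulting fill and price. Write $\langle v,p\rangle$ for $v-p$ if $o$ buys
and for $p-v$ if $o$ sells. By IR and~\eqref{eq:wqic}, the truthful utility is
\begin{equation}\label{eq:envelope}
 W(v)=z(v)\langle v,\pi(v)\rangle=\max_{v'}z(v')\langle v,\pi(v')\rangle\ge0.
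\end{equation}
Thus $W$ is continuous and convex, with subgradient $z(v)$ for a buy order and
$-z(v)$ for a sell order. A sell order can trade only at prices of at most
$2\rho$, since a buyer or the pool must take the other side.

Define the \emph{threshold} $\tau$ of $o$ as $\inf\{v:W(v)>0\}$ for a buy order
and $\sup\{v:W(v)>0\}$ for a sell order. If the set is empty, take $\infty$ and
$0$, respectively. Then $W(v)>0$ exactly when $v$ strictly accepts $\tau$. Call a
buy order \emph{firm} if $W(v)>\uq v$ for some $v>0$, and a sell order firm if
$W(v)>2\rho\uq$ for some $v>0$. Neither the threshold nor firmness depends on the
order's own limit.

\begin{lemma}\label{lem:firm}
If $o$ is firm, then $\pi(v)=\tau$ for every $v>0$ with $W(v)>0$.
\end{lemma}

\begin{proof}
Let $I$ be the interval $\{v>0:W(v)>0\}$, and put $y(v)=\max\{z(v),\uq\}$. Take
$v,v'\in I$ with $y(v)>y(v')$. Then $z(v)=y(v)>z(v')$, so $v$ is the more
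aggressive limit. Consider a user of true type $(v,y(v'))$ who reports size
$q_o$. The limit $v'$ gives her $z(v')\langle v,\pi(v')\rangle\ge W(v')>0$. The
limit $v$ gives her $W(v)-\kappa v(y(v)-y(v'))$, where $\kappa=1$ for a buyer and
$\kappa=\lambda-1$ for a seller. By~\eqref{eq:wqic},
\[
 \kappa v\bigl(y(v)-y(v')\bigr)\le W(v)-z(v')\langle v,\pi(v')\rangle
 \le|v-v'|\bigl(z(v)-z(v')\bigr).
\]
The last step uses $W(v')\ge z(v)\langle v',\pi(v)\rangle$.

Since $z\le1$, the display shows that $y$ is continuous on $I$. Near a point
where $y>\uq$ we have $y=z$, and the display then forces $y$ to be locally
constant. Firmness supplies such a point, with value $\bar z$, say. The set
$\{y=\bar z\}$ is open and closed in $I$, so $z=\bar z$ throughout $I$. As
$W(\tau)=0$, it follows that $W(v)=\bar z\langle v,\tau\rangle$ on $I$. Hence
$\pi(v)=\tau$.\hfill\qed
\end{proof}

Let $d$ be another order on the same side, with $q_o+q_d\le1$. We call it a
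\emph{probe}. From the book $B$, form $B^+$ by deleting $d$ and adding its size
to $o$. Let $W^+$ and $\tau^+$ refer to $o$ in $B^+$. They too are independent of
$v_o$. Consider the two properties
\begin{equation}\label{eq:properties}
 \text{``$o$ is firm''}\qquad\text{and}\qquad
 \text{``$o$ has positive truthful utility at $v_o$.''}
\end{equation}
Call $(o,d)$ \emph{exceptional} if one of them holds in $B^+$ but not in $B$.

\begin{lemma}\label{lem:between}
Each property in~\eqref{eq:properties} that holds in $B$ also holds in $B^+$.
Suppose further that $d$ has fill $z_d>2\uq$ in $B$, at price $\pi$, and that
$(o,d)$ is not exceptional. Then $\tau$ or $\tau^+$ lies weakly between $v_o$ and
$\pi$.
\end{lemma}

\begin{proof}
A user of type $(v,q_o+q_d)$ can submit $d$ together with $o$ at limit $v$. When
$W(v)>0$, this split gives her at least $W(v)$. Thus $W^+\ge W$, which proves the
first claim.

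She can also submit both orders as they appear in $B$. So
$W^+(v)\ge z_d\langle v,\pi\rangle$ for every $v$ that strictly accepts $\pi$.
Hence $\tau^+\ge\pi$ for sell orders and $\tau^+\le\pi$ for buy orders. The same
inequality shows that $o$ is firm in $B^+$. For sell orders, take $v$ near zero
and use $\pi\ge v_d\ge\rho$. For buy orders, take $v$ large.

Since the pair is not exceptional, $o$ is firm in $B$. If $W(v_o)>0$,
Lemma~\ref{lem:firm} gives $\tau=\pi$. Otherwise $W^+(v_o)=0$. Then
$\pi\le\tau^+\le v_o$ for a sell order, and $v_o\le\tau^+\le\pi$ for a buy
order.\hfill\qed
\end{proof}

\subsection{Thresholds cannot locate a gap}

We use two forms of Ramsey's theorem. If the $N$-element subsets of an infinite
set are colored with finitely many colors, some infinite subset has all its
$N$-element subsets of one color. With $c\ge2$ colors and $s>N\ge2$, such a
subset of size $s$ exists in any set of size at least
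$\operatorname{twr}_N(3sc\log_2c)$, where $\operatorname{twr}_1(x)=x$ and
$\operatorname{twr}_{j+1}(x)=2^{\operatorname{twr}_j(x)}$
(see~\cite{erdos,alon}).

Fix a probability space carrying a random set of \emph{present} positions in
$\{1,\dots,N\}$. Suppose that for each tuple $v_1<\dots<v_N$ from a set $\cT$ of
reals, every present position $i$ has a random set $\cG_i$ of at most $K$
\emph{guesses}. At each sample point, $\cG_i$ may depend on the tuple only
through the other present coordinates. A \emph{bracket} consists of consecutive
present positions $i<j$ and guesses $f\in\cG_i$, $f'\in\cG_j$ with
\[
 v_i\le f\le f'\le v_j.
\]

\begin{lemma}\label{lem:bracket}
For every $K$ and $\xi>0$ there is a constant $C$ such that, if $\cT$ is infinite
or $\log^\ast|\cT|\ge CN$, some tuple has a bracket with probability less than
$\xi$.
\end{lemma}

\begin{proof}
Suppose not. Color each tuple by a pair $(i,j)$ that forms a bracket with
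probability at least $\xi/N^2$. Put $M=\lceil\exp(2+4KN^2/\xi)\rceil$. For large
enough $C$, Ramsey's theorem gives $(M+1)(N+1)$ points on which all tuples have
one color $(i,j)$. Among them choose $y_1<\dots<y_M$, leaving at least $N$ points
before $y_1$, after $y_M$, and between any two successive ones. Fix the
coordinates before $i$ below $y_1$, and those after $j$ above $y_M$. For $a<b$,
set $v_i=y_a$ and $v_j=y_b$, and fill the intermediate coordinates from the same
set of points.

Fix a sample point at which $i$ and $j$ are consecutive present positions. Then
$\cG_i$ depends only on $b$, and $\cG_j$ only on $a$. Rescale $[y_1,y_M]$
increasingly so that $y_a=a$ for every $a$. In a bracket $a\le f\le f'\le b$, the
numbers $f'-a$ and $b-f$ are each at most $b-a$, and their sum is at least $b-a$.
Therefore
\[
 b-a\in[f'-a,\,2(f'-a)]\qquad\text{or}\qquad b-a\in[b-f,\,2(b-f)].
\]
Give $(a,b)$ weight $1/(b-a)$. The reciprocals of the positive integers in an
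interval $[x,2x]$ sum to at most $2$. There are at most $KM$ choices of $(a,f')$
and $KM$ choices of $(b,f)$. Hence the pairs with a bracket at $(i,j)$ have total
weight at most $4KM$.

All pairs together have weight $\sum_{d=1}^{M-1}(M-d)/d\ge M(\ln M-1)$. Taking
expectations gives $\xi(\ln M-1)\le4KN^2$, contrary to the choice of
$M$.\hfill\qed
\end{proof}

In both applications, the guesses of an order are its threshold $\tau$ and its
thresholds $\tau^+$ for a few random probes. If the price lies between two
consecutive limits and Lemma~\ref{lem:between} applies to both orders, they form
a bracket.

\subsection{Proofs of Theorem~\ref{thm:scales} and Corollary~\ref{cor:main}}

\begin{proof}[of Theorem~\ref{thm:scales}]
Choose $\eta\le\min\{1/20,\varepsilon/7\}$ with $1/\eta$ an integer, and let
$n\ge1/\eta$. Put
\[
 A=16K^2/\eta^4,\qquad\delta_1=1/2,\qquad
 \delta_{j+1}=\delta_j^2/(An),\qquad N_j=n/\delta_j.
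\]
Then $1/\delta_j=(2An)^{2^{j-1}}/(An)$. The only condition on the lot that we
need is
\begin{equation}\label{eq:lotcondition}
 \uq\le\eta\delta_K,
\end{equation}
which follows from the hypothesis when $C$ is large.

\emph{The random book.}
Each side has $K$ classes, and class $j$ has $N_j$ slots with fixed identifiers.
Independently for each side and class, draw a count uniformly from the integers
in $((1-\eta)N_j,N_j]$, and place orders in a uniformly random set of that many
slots. Draw their sizes independently and uniformly from the multiples of
$\eta\delta_K$ in $((1-\eta)\delta_j,\delta_j]$. Each class has total size between
$(1-\eta)^2n$ and $n$.

Class-$K$ sell orders have the lowest limit in $\cT$, and class-$K$ buy orders
the highest. The other $N=2\sum_{j<K}N_j$ slots receive limits $v_1<\dots<v_N$
from the rest of $\cT$, in the order
\[
 \text{sell classes }K-1,\dots,1,\quad\text{then buy classes }1,\dots,K-1.
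\]
Every order accepts the highest ask, so every such book has
$V^\ast_\cT\ge2K(1-\eta)^2n\ge n$.

Choose one probe uniformly from the orders of each side and class,
independently. Pair each order of class $j<K$ with the probes of classes $j'>j$
on its side. The order then has at most $K$ guesses.

\emph{Exceptional pairs are rare.}
Fix a slot $o$ of class $j$, condition on its being occupied, and take the probe
of class $j'>j$. Passing to $B^+$ lowers one uniform count by one and shifts the
uniform size of $o$ by an independent amount of at most $\delta_{j'}$. The laws
of $B$ and $B^+$ therefore have total variation distance at most
\[
 \frac1{\eta N_{j'}}+\frac{\delta_{j'}}{\eta\delta_j}
 \le\frac{2\delta_{j+1}}{\eta\delta_j}.
\]
By Lemma~\ref{lem:between}, neither property in~\eqref{eq:properties} can be lost
in this passage. The probability of gaining a property is thus the difference of
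its two probabilities, which is at most this distance. Summing over properties,
slots, and probes, some pair is exceptional with probability at most
\[
 \sum_{j<K}2N_jK\cdot\frac{4\delta_{j+1}}{\eta\delta_j}
 \le\frac{8K^2}{\eta A}=\frac{\eta^3}2.
\]

\emph{Large volume gives a bracket.}
Call a class \emph{served} if at least an $\eta$ fraction of its orders have fill
above $2\uq$. By~\eqref{eq:lotcondition}, any other class trades at most
$\eta n+2\uq N_j\le3\eta n$. Let $\mathcal E$ be the event
$V>2n+6K\eta n+3$.

Trade is possible only at prices in $\cI$, where the pool trades at most $1$. On
$\mathcal E$, the served classes on each side therefore trade more than $n+1$. In
particular, each side has a trading order outside class $K$. So the price lies
weakly between the limits of two consecutive occupied slots of the tuple.

Let $o$ be either of these two orders, and let $j$ be its class. The orders of
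classes below $j$ on its side have less aggressive limits than $o$, and none of
them strictly accepts the price. At most one of them trades. Class $j$ itself
trades at most $n$. Hence some class $j'>j$ on that side is served.

Given the book and the seed, the probes are uniform and independent. With
conditional probability at least $\eta^2$, both orders therefore have a probe
with fill above $2\uq$. By Lemma~\ref{lem:between},
\[
 \Pr[\text{bracket}]\ge\eta^2\Pr[\mathcal E]-\eta^3/2.
\]
For fixed $K$ and $\eta$ we have $N=O(n^{2^{K-2}})$, and $2^{K-2}\le2^{K-1}-1$.
Thus, for large $C$, Lemma~\ref{lem:bracket} with $\xi=\eta^3/2$ gives a tuple
for which $\Pr[\mathcal E]<\eta$.

Since $V\le2Kn$ always, some book with this tuple has $\E[V]\le2n+8K\eta n+3$,
where the expectation is over the seed. Its ratio to $V^\ast_\cT$ is at most
$(1/K+5\eta)/(1-\eta)^2\le1/K+7\eta$.\hfill\qed
\end{proof}

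\begin{proof}[of Corollary~\ref{cor:main}]
Since $V^\ast\ge V^\ast_\cT$, a guarantee against $V^\ast$ holds against every
finite $\cT\subset\cI$, and we may take $T$ as large as we like. In the preceding
proof set $n=1/\eta=20K$. The guarantee then forces $c\le2/K+a/(20K)$
whenever~\eqref{eq:lotcondition} holds. It holds for all $K$ if $\uq=0$. For
finite $\gamma$ it holds with $K=\Omega(\log\log\gamma)$, because
$\log(1/(\eta\delta_K))=O(2^K\log K)$. This proves the first part.

For the other lower bounds, apply Theorem~\ref{thm:scales} with $K=2$,
$\varepsilon=(c-1/2)/2$, and $n=\lfloor\min\{\gamma,\log^\ast T\}/C\rfloor$. It
gives $a\ge\varepsilon n$. The upper bounds follow from
Theorem~\ref{thm:volume}, whose losses are at most $(1-c)$ times the benchmark
plus $O_c(\gamma)\bar q$ and $O_c((\log^\ast T)^3)\bar q$,
respectively.\hfill\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

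Here the book has too many orders for the preceding union bound. We use two
further observations. A small loss confines the price to a narrow range of
positions. Also, Ramsey's theorem lets us study the threshold of a marginal order
through that of a typical order, which usually equals the price.

\begin{proof}
Put $\ell=c\sqrt{\gamma N/L}$, and note that $L\ge1$ and $\ell\le cN$. We choose
$c$ small and then $C$ large, so that $\ell\ge2\sqrt N$. Suppose that the expected
loss is less than $\ell$ on every book with $2N\le V^\ast\le4N$.

\emph{The random book.}
Let $m=\lfloor\gamma/64\rfloor$, $\delta=1/(8m)$, and $a=L/m\le1$. Then
$8\uq\le\delta\le16\uq$. Each side has $N$ \emph{large} orders. Their limits are
$v_1<\dots<v_{2N}$ in the interior of $\cI$, with the sell orders first. On each
side, their identifiers are a uniformly random permutation of a fixed set. Their
sizes are $1/2+\delta X_i\in[3/8,5/8]$, where the $X_i$ are independent with law
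\[
 f(x)\propto(1+a)^{-|x|},\qquad x\in\{-m,\dots,m\}.
\]
Since $(1+a)^m\ge2^L$, the normalizing sum is at least $1/(2a)$, and
$f(m)\le2a2^{-L}$.

Each side also has \emph{small} orders of size $\delta$, whose limit is the most
aggressive end of $\cI$. Their number is uniform on
$\{N/\delta+1,\dots,N/\delta+J\}$, where $J=\lceil\sqrt{\gamma N}\rceil$. Their
identifiers form a uniformly random subset of a fixed set of $N/\delta+J$
identifiers. One small order on each side, chosen uniformly, is the probe for all
large orders on that side.

For large $C$ we have $J\delta\le\sqrt N$, so all these books have
$2N\le V^\ast\le4N$. The expected absolute difference between the total sizes of
the two sides is at most $2\sqrt N$. Hence the total unfilled size $Y$ satisfies
$\E[Y]\le2\ell$, for every tuple of limits.

\emph{Consequences of a small loss.}
Let $w=\lceil80\ell\rceil+1\le N$, and call positions $N-w+1,\dots,N+w$
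\emph{central}. With probability at least $9/10$ we have $Y\le20\ell$. Then a
central order trades on each side, so the price lies between two consecutive
central limits. A small order with fill at most $2\uq$ leaves at least $\delta/2$
unfilled. Each probe therefore has fill above $2\uq$, except with probability at
most $4\ell/N$.

Call a large order \emph{good} if its fill exceeds $2\uq$ and its limit differs
from the price. At most $1+4Y$ large orders are not good. So a uniformly chosen
large order on a given side is good, except with probability at most $9\ell/N$.
By~\eqref{eq:envelope}, a good order is firm and has positive utility. By
Lemma~\ref{lem:firm}, its threshold equals the price.

\emph{Making positions alike.}
For a sell position $i$, let $b_i$ count the other large orders whose limits are
below its threshold $\tau_i$. The joint law of $X_i$, $b_i$, and the firmness of
order $i$ depends only on the set of the other $2N-1$ limits. It does not depend
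separately on $i$, because sizes and identifiers are exchangeable. The same holds
for buy positions, with the order of prices reversed.

These laws live on a fixed finite set. Color each set of $2N-1$ limits by a fine
rounding of its two laws. Ramsey's theorem gives an infinite set of limits on
which each law varies by at most $\xi=c/w$ in total variation. From now on, take
the tuple from this set.

\emph{Exceptional pairs are rare.}
We treat the sell side; the buy side is symmetric. Define $s(-m)=0$ and
$s(x)=f(x-1)/f(x)-1$ for $x>-m$, and put $s_i=s(X_i)$. Then $|s_i|\le a$ and
$\E[s_i]=f(-m)-f(m)=0$. Merging the probe into order $i$ raises $X_i$ by one and
lowers the number of small orders by one. Hence, for any property $\mathcal A$ of
the seed and the book,
\begin{equation}\label{eq:shift}
 \Pr[\mathcal A\text{ holds in }B^+]-\Pr[\mathcal A\text{ holds in }B]
 \le\E[s_i\one_{\mathcal A}]+f(m)+1/J.
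\end{equation}
For the properties in~\eqref{eq:properties}, the left side is the probability of
gaining the property.

For firmness, $\E[s_i]=0$ gives
\[
 \E[s_i\one_{\mathcal A}]\le a\Pr[i\text{ is not firm}]\le a(9\ell/N+\xi).
\]
Positive utility is the event $\tau_i>v_i$. It holds if $b_i\ge i$ and fails if
$b_i<i-1$. For this property, therefore,
\[
 \E[s_i\one_{\mathcal A}]\le\E[s_i\one_{b_i\ge i}]+a\Pr[b_i=i-1].
\]
Let $t$ be an independent uniform sell position. Replacing $(s_i,b_i)$ by
$(s_t,b_t)$ changes the right side by at most $3\xi$. Let $\chi(b)\in[0,w]$ count
the central sell positions $i\le b$. Summing over these positions gives at most
\[
 \E[s_t\chi(b_t)]+a+3w\xi.
\]
If order $t$ is good, then $b_t=b^\ast$, where $b^\ast=|\{j:v_j<\pi\}|-1$ does not
depend on $t$. Consequently,
\[
 \E[s_t\chi(b_t)]\le w\,\E\Bigl|\frac1N\sum_{i=1}^Ns_i\Bigr|+\frac{9aw\ell}N
 \le\frac{aw}{\sqrt N}+\frac{9aw\ell}N.
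\]
Together with~\eqref{eq:shift}, these bounds show that some central sell order
forms an exceptional pair with probability at most
\[
 2wf(m)+\frac{2w}J+\frac{18aw\ell}N+\frac{aw}{\sqrt N}+a+4w\xi.
\]
We have $a=O(L/\gamma)$ and $w=O(\ell)$. Since $N/\gamma=2^{L-1}$, the first term
is $O(c\sqrt L\,2^{-L/2})=O(c)$. The third is $O(c^2)$, the fifth is $O(1/C)$,
and the others are $O(c)$.

By Lemma~\ref{lem:between}, every tuple from our infinite set has a bracket with
probability at least $9/10-O(c+1/C)\ge1/2$. This contradicts
Lemma~\ref{lem:bracket}, applied to $2N$ positions that are all present and have
two guesses each.\hfill\qed
\end{proof}

\end{document}
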